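# Which priors explore? Posterior sampling with a Bellman residual likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho, Singh and Guo (2026) learn the optimal action-value function $Q^*$ of a stochastic shortest path (SSP) problem by placing a prior on it and conditioning through Bellman's optimality equations. They find experimentally that sampling this posterior is data efficient, and they ask for priors that exclude improper policies. We determine how the prior should treat policies if efficiency is to hold in the worst case. We construct a prior that weights each greedy policy by a determinant and keeps the improper policies. It gives regret of order $\sqrt t$, up to logarithms, over $t$ steps of any finite SSP problem, with rewards of either sign and with revealed or unknown transitions. Among regular priors, both features are necessary. A prior that is continuous across policies has regret exponential in the number of states, even if it is chosen with knowledge of the dynamics. A prior that excludes improper policies has nearly linear regret on a deterministic corridor.

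## 1. Introduction

An agent that learns by interaction pays for every observation, so it must choose which uncertainties to resolve. Posterior sampling makes this choice by drawing one hypothesis from the agent's beliefs and acting as if it were true. Its success depends on how those beliefs are built.

Guo, Ho and Singh (2025) and Ho, Singh and Guo (2026) build them directly for $Q^*$. The Bellman optimality equations express each mean reward as a function of $Q^*$, which gives a likelihood without the point estimates used by temporal-difference methods. The resulting posterior performs well on small benchmarks. It can also put substantial mass on improper policies, which may never reach the goal, and the second paper leaves open the design of priors that exclude or penalise them. Neither paper gives a regret bound. We therefore ask which priors make this method data efficient.

**A prior that explores.** We multiply a truncated Gaussian prior by a principal minor of $I-P_\mu$, where $P_\mu$ is the transition matrix of the greedy policy. With $S$ states, $d$ state-action pairs and transitions revealed on a first visit, the leading term of the regret is $\widetilde O(d\sqrt{St})$. A polynomial $\sqrt t$ bound also holds when transitions are estimated (Theorem 1). For deterministic or acyclic dynamics the minor equals one, and the prior is simply a product of truncated Gaussians.

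**Priors that do not.** A prior that misses the determinant ratio between two policies by a factor $\Gamma$ pays a factor $\sqrt\Gamma$ in regret (Theorem 2). For continuous priors this factor is exponential in $S$. The Gaussian prior of Ho, Singh and Guo has linear regret for exponentially many steps, however diffuse it is (Theorem 3). Excluding improper policies can turn regret $\sqrt t$ into $t^{1-1/(S-1)}$ (Theorem 4). The posterior mass on improper policies is in fact what drives the proof of Theorem 1.

Section 2 fixes the SSP setting. Section 3 describes the posterior, the algorithm and related works. Section 4 states the results, and Section 5 discusses their limitations. All proofs are in Appendix A.

### 1.1 Notations

The letters $c,C$ denote positive universal constants that may change between occurrences, and $\widetilde O$ hides logarithmic factors. Inequalities between vectors are coordinatewise. The norm $\|\cdot\|$ is Euclidean, and $\mathbf 1_X$ is the indicator vector of $X$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

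## 2. Preliminaries

### 2.1 The stochastic shortest path problem

An SSP problem $\mathcal M$ has an absorbing, rewardless goal, $S$ other states, and $d$ state-action pairs at those states. Using a pair $x=(s,a)$ yields an independent $\mathcal N(\bar r_x,\eta_x^2)$ reward, where $|\bar r_x|\le1$ and $0\le\eta_x\le1$. The row $P_x$ lists its transition probabilities to non-goal states. Policies are deterministic and stationary. A policy is *proper* if it reaches the goal almost surely from every state.

**Assumption 1.** Some policy is proper, and each improper policy has value $-\infty$ at some state.

For $\theta\in\mathbb R^d$, put $V_\theta(s)=\max_a\theta_{s,a}$, with value zero at the goal, and
$$g_x(\theta)=\theta_x-P_xV_\theta,\qquad \operatorname{gap}_{s,a}(\theta)=V_\theta(s)-\theta_{s,a}.$$
A pair is *greedy* for $\theta$ if its gap is zero. Let $\Theta_\mu$ be the closed cone on which the policy $\mu$ is greedy. Almost every $\theta$ has a unique greedy policy, written $\mu_\theta$.

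We use the following theorem of Bertsekas and Tsitsiklis (1991), which holds for arbitrary real mean rewards. *Under Assumption 1, $Q^*$ is the unique solution of $g(\theta)=\bar r$, and some proper policy $\mu^*$ is optimal and greedy for $Q^*$.* We write $V^*=V_{Q^*}$.

Run any policy from $s$ until an integrable stopping time $\tau$, and let $q_x$ be the expected number of uses of $x$. Telescoping gives
$$V_\theta(s)=\langle q,\,g(\theta)+\operatorname{gap}(\theta)\rangle+\mathbb E V_\theta(s_\tau).\tag{1}$$

### 2.2 Stopped problems and recurrent classes

For a set $X$ of pairs, let $\mathcal M_X$ be the problem in which the pairs in $X$ lead directly to the goal. A policy is *$X$-proper* if it is proper in $\mathcal M_X$. Its $S\times S$ transition matrix there is $P^X_\mu$.

The *horizon* $H$ is the largest expected number of steps to the goal in $\mathcal M_X$, over all $X$, all $X$-proper policies and all initial pairs. It is always finite, and $\|Q^*\|_\infty\le H$. For deterministic dynamics, $H\le S+1$. Any upper bound on the horizon may be used as $H$.

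A *class* is the set $K$ of pairs used by some policy on one of its closed irreducible sets of non-goal states. Let $\nu_K$ be its stationary distribution, and fix a pair $x_K$ that maximises $\nu_K$. Stationarity gives
$$\langle\nu_K,g(\theta)\rangle=-\langle\nu_K,\operatorname{gap}(\theta)\rangle\le0,\tag{2}$$
with equality exactly when every pair of $K$ is greedy.

## 3. Bayesian modelling of the optimal action-value function

Let $n_x$ be the number of uses of $x$ so far, and let $\hat r_x$ be its average reward. Write $D=\{x:n_x\ge1\}$, and let $U$ be its complement. As in Ho, Singh and Guo, the row $P_x$ is available once $x$ has been visited. Theorem 1(ii) removes this assumption.

Given tolerances $\epsilon_x>0$ and an unnormalised prior density $p$, the posterior is
$$\pi(\theta)\propto p(\theta)\,e^{-\|z(\theta)\|^2/2},\qquad z_x(\theta)=\frac{g_x(\theta)-\hat r_x}{\delta_x},\qquad \delta_x=\frac{\epsilon_x}{\sqrt{n_x}}\quad(x\in D).\tag{3}$$
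The choice $\epsilon_x=\eta_x$ gives the true likelihood, and larger tolerances relax it.

### 3.1 Posterior sampling for exploration

Each episode starts from a state drawn from a distribution $\rho$ and ends at the goal. The agent draws $\theta\sim\pi$ at the start of each episode and follows $\mu_\theta$. It also redraws whenever some count has doubled, or become positive, since the last draw. This rule (Jaksch et al., 2010) stops an improper policy from running forever.

The regret over $t$ steps is
$$R_t=\mathbb E\sum_{i=1}^t\big(V^*(s_i)-Q^*(s_i,a_i)\big).$$
By (1), it differs by at most $H$ from the expected optimal return of the episodes begun, minus the expected reward collected. The problem $\mathcal M$ is fixed, so there is no average over the prior.

### 3.2 Related works

Posterior sampling over models has Bayesian regret guarantees for SSP problems (Jafarnia-Jahromi et al., 2023). For finite horizons it is minimax optimal in that sense (Goo and Hong, 2026). For SSP problems with non-negative costs, minimax worst-case regret is attained by optimism (Tarbouriech et al., 2021) and by optimistic selection among sampled transition models (Xu et al., 2026). These methods do not use a prior on $Q^*$.

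Among value-based methods, Russo (2019) bounds the worst-case regret of randomised value iteration for finite horizons. Dann et al. (2021), following Zhang (2022), sample from a posterior over value functions, also for finite horizons. They modify the temporal-difference likelihood and tilt the prior by an exponential bonus that grows with the number of episodes. To our knowledge, no worst-case upper or lower bound was known for the posterior (3).

Several ideas below come from earlier work. Bajgar et al. (2024) use $\det(I-P_\mu)$ as the Jacobian between action-values and rewards in discounted inverse reinforcement learning. They report that omitting it had little effect in their experiments. The passage from a constant probability of optimism to a regret bound follows Agrawal and Goyal (2013), Abeille and Lazaric (2017) and Russo (2019). Our Lemma 3 develops the likelihood invariance in Lemma 1 of Ho, Singh and Guo. Zhang and Combes (2021) prove exponential and nearly linear lower bounds for combinatorial Thompson sampling with uniform priors. Theorem 4 uses their small-volume argument, with the small region created by the exclusion of improper policies.

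## 4. Theoretical results

### 4.1 Regret of the determinant prior

For a policy $\mu$, let $X(\mu)$ consist of $U$ and the pair $x_K$ from each class $K\subseteq D$ of $\mu$. Then $\mu$ is $X(\mu)$-proper.

**Definition 1.** The *determinant prior* with scale $\sigma$ is
$$p(\theta)=w_D(\mu_\theta)\,e^{-\|\theta\|^2/2\sigma^2}\,\mathbb 1\{\theta\ge-2H\},\qquad w_D(\mu)=\det\big(I-P_\mu^{X(\mu)}\big).$$

The weight uses only revealed rows, and it changes at most $d$ times. It is positive for every policy, proper or not. Once all pairs have been visited, it equals $\det(I-P_\mu)$ for proper $\mu$. For deterministic or acyclic dynamics, $P_\mu^{X(\mu)}$ is nilpotent and so $w_D\equiv1$.

**Theorem 1.** *There are universal constants $C_1,C_2$ with the following property. Let $\mathcal M$ satisfy Assumption 1, and let all tolerances lie in $[\epsilon_-,\epsilon]$, where $0<\epsilon_-\le1\le\epsilon$. Use the determinant prior with*
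$$\sigma\ge C_1\epsilon H\sqrt S\,d^2\ell^{3/2},\qquad \ell=\log(2dtH\sigma/\epsilon_-).$$

*(i) Suppose that rows are revealed and $\epsilon_x\ge C_1\eta_x\sqrt{S\log(2dt)}$ for all $x$. Then*
$$R_t\le C_2\big(\epsilon d\sqrt{t\ell}+\sigma(d\ell)^{3/2}\big).$$

*(ii) Suppose that only sampled transitions are observed. Redefine $D=\{x:n_x\ge C_1SH^2\log(2dt)\}$, and use the empirical rows $\hat P_x$ in (3) and Definition 1. If $\epsilon_x\ge C_1H\sqrt{S\log(2dt)}$ for all $x$, then*
$$R_t\le C_2\sigma\big(d\ell\sqrt{St}+SH^2(d\ell)^{3/2}\big).$$

*Proof.* See Appendices A.1–A.4. ∎

With $\epsilon$ and $\sigma$ of the smallest admissible order, the two bounds are
$$\widetilde O\big(d\sqrt{St}+HSd^{7/2}\big)\qquad\text{and}\qquad\widetilde O\big(H^2S^{3/2}d^3\sqrt t+H^4S^2d^{7/2}\big).$$
Neither requires a lower bound on the cost of cycling.

The main step is to show that $V_\theta(s)\ge V^*(s)$ with constant posterior probability. The usual argument raises the sampled rewards along the optimal policy. Here that move can be blocked, because (2) forbids any class from having a positive average reward. At the point where it is blocked, however, a new class becomes greedy. The values on that class can then be raised without changing the likelihood. The improper samples obtained in this way make up for the mass that the constraint removed.

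### 4.2 Necessity of the determinant

**Definition 2.** Let $A\ge2$. An unnormalised density $p$ is *$A$-regular with weights* $(w_\mu)$ if $p(\theta)\le A(1+\|\theta\|_\infty)^{-d-1}$ and, for each policy $\mu$, one of the following holds almost everywhere:

- $w_\mu=0$, and $p=0$ on $\Theta_\mu$;
- $w_\mu\ge1/A$, and $w_\mu\le p\le2w_\mu$ on $\Theta_\mu\cap\{\|\theta\|_\infty\le1/A\}$.

A density with this tail behaviour that is continuous and positive at the origin is $A$-regular for some $A$, with equal weights. This includes every non-degenerate Gaussian. A regular prior may depend on the transition kernel and on $t$.

We now build a problem in which any two transition matrices compete. Let $T\ge2$, and let $M^0,M^1$ be non-negative $N\times N$ matrices with row sums at most $1-1/T$. The states are $1,\dots,N,o_0,o_1$, and $\rho$ is uniform on $1,\dots,N$. At state $i$, action $j\in\{0,1\}$ moves according to row $i$ of $M^j$, and to $o_j$ with the remaining probability. Each $o_j$ has one action, which leads to the goal. Every policy is proper, and $H\le T+1$. Let $\mu_j$ always choose action $j$.

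**Theorem 2.** *On this kernel, let $p$ be $A$-regular with positive weights, and let $\epsilon_x=\lambda\eta_x$ for any $\lambda\ge1$. Put*
$$k_j=\frac{w_{\mu_j}}{\det(I-M^j)},\qquad\Gamma=\max\{k_0/k_1,\;k_1/k_0\}.$$
*If $\Gamma\ge C$ and $t\ge(AT\lambda)^{Cd}$, there are mean rewards in $[0,1]$ and noise levels in $[t^{-3},1]$ for which*
$$R_t\ge c\lambda\sqrt{\Gamma t/T}.$$

*Proof.* See Appendix A.6. ∎

Taking $M^0=(1-1/T)I$ and $M^1=0$ with equal weights gives $\Gamma=T^N$.

**Corollary 1.** *For every $T\ge2$ and $S\ge C$, there is a kernel with $S$ states, no improper policies and horizon at most $T+1$ on which the following holds. Every $A$-regular prior with equal weights has worst-case regret at least $c\lambda T^{(S-3)/2}\sqrt t$ once $t\ge(AT\lambda)^{Cd}$.*

This holds for the true likelihood and for every tempering of it. Theorem 1(i) gives polynomial regret on the same problems.

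**Remark 1.** Conversely, suppose that $w_D$ is replaced by any weight between $w_D$ and $\Gamma w_D$. Posterior probabilities then change by at most a factor $\Gamma$, and Appendix A.4 gives the bounds of Theorem 1 multiplied by $\Gamma$. Polynomial errors in the determinant are therefore tolerable, while Theorem 2 shows that larger ones are not.

Theorem 2 uses unequal noise levels and large $t$. For the prior of Ho, Singh and Guo, neither is needed.

**Theorem 3.** *For every $N\ge C$, there is an SSP problem with $N+2$ states, no improper policies and $H\le3$ on which the following holds. For the prior $\mathcal N(0,\sigma^2I)$ with any $\sigma\ge1$, and any common noise level and tolerance $\eta\le\epsilon\le N^{-3}$,*
$$R_t\ge ct/N^2\qquad\text{whenever }CN^2\le t\le e^{cN}.$$

*Proof.* See Appendix A.7. ∎

The proof also applies if repeated noiseless observations are discarded and draws are made only between episodes, as in their experiments.

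### 4.3 Necessity of improper policies

The *corridor* has states $0,\dots,N$ and deterministic moves left and right. Moving left at $0$, or right at $N$, leads to the goal. The initial state is uniform on $\{0,N\}$.

**Theorem 4.** *Let $N\ge2$. On the corridor, let $p$ be $A$-regular, with $w_\mu>0$ exactly when $\mu$ is proper. Suppose that $t\ge(AN)^{CN}$, and that the common noise level and tolerance satisfy $\eta\le\epsilon\le t^{-3}$. Then there are strictly negative mean rewards for which*
$$R_t\ge(AN)^{-CN^2}\,t^{1-1/N}.$$

*Proof.* See Appendix A.8. ∎

On the corridor, the determinant prior is a truncated Gaussian. It is regular with $A=(C\sigma\sqrt d)^{d+1}$, which is polylogarithmic in $t$ for fixed $N$ and the smallest admissible $\sigma$. For noiseless rewards, Theorem 1 gives regret $\widetilde O(\sqrt t)$. Conditioning this same prior on proper policies raises the worst-case regret to at least $t^{1-1/N}$, up to logarithms.

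## 5. Discussion and conclusion

Posterior sampling with a Bellman residual likelihood can be made efficient on every finite SSP problem. The prior must offset the factor $1/\det(I-P_\mu)$ by which the likelihood favours policies that revisit states. It must also keep the improper policies, because their unidentifiable directions supply the optimistic samples that drive exploration.

The results have limitations. Our upper bounds are not minimax optimal. They use an inflated tolerance and a bound on $H$, which can greatly exceed the hitting time of the optimal policy. They assume exact posterior draws and do not address the cost of producing them. The lower bounds concern regular priors, so they leave room for singular priors and for exponential bonuses that grow polynomially with $t$.

## Appendix A. Proofs

The successive rewards and transitions of each pair are generated in advance. Concentration bounds at fixed counts, combined with a union bound, therefore apply to adaptively collected data.

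### A.1 Reward coordinates

Let $g^X$ be the residual map of $\mathcal M_X$. Thus $g^X_x(\theta)=\theta_x$ for $x\in X$, and $g^X_x=g_x$ otherwise. For an $X$-proper policy $\mu$, let $Q^{X,\mu}(y)$ be its action-value function in $\mathcal M_X$ with reward vector $y$. Let $Q^X(y)$ be the coordinatewise maximum over these policies.

**Lemma 1.** *Suppose that an $X$-proper policy exists.*

*(a) The map $Q^X$ is monotone, subadditive, positively homogeneous and $H$-Lipschitz for $\|\cdot\|_\infty$.*

*(b) If $\theta$ has an $X$-proper greedy policy, then $\theta=Q^X(g^X(\theta))$.*

*(c) If $\langle\nu_K,y\rangle\le0$ for every class $K$ disjoint from $X$, then $g^X(Q^X(y))=y$, and $Q^X(y)$ has an $X$-proper greedy policy.*

*(d) If $\mu$ is $X$-proper, then $g^X$ is linear on $\Theta_\mu$, with determinant $\det(I-P^X_\mu)\in[H^{-S},1]$.*

*Proof.* (a) Each $Q^{X,\mu}$ is a non-negative matrix with row sums at most $H$.

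(b) By (1) in $\mathcal M_X$, we have $\theta\ge Q^{X,\mu}(g^X(\theta))$ for every $X$-proper $\mu$. Equality holds if $\mu$ is greedy.

(c) Subtract $\varepsilon>0$ from every coordinate of $y$. Every class of $\mathcal M_X$ then has a negative average reward, so Assumption 1 holds. The theorem of Bertsekas and Tsitsiklis gives both conclusions for the perturbed rewards. Now let $\varepsilon\to0$ along a sequence on which the proper greedy policy is constant.

(d) On $\Theta_\mu$, the map is $I_d-P^X\Pi_\mu$. Here $P^X$ is the $d\times S$ kernel, and $\Pi_\mu$ selects the coordinates used by $\mu$. Its determinant equals $\det(I_S-\Pi_\mu P^X)=\det(I-P_\mu^X)$. By Cramer's rule, the ratio of the $(j-1)$th to the $j$th leading principal minor is the expected number of visits to $j$, starting from $j$, before leaving $\{1,\dots,j\}$. Each such ratio lies in $[1,H]$. ∎

### A.2 The working problem and posterior concentration

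Put $L=2H$. At a given draw, the *working problem* has the rows used in (3) on $D$, and sends the pairs in $U$ to the goal. In A.2 and A.3, residuals, classes and properness refer to this problem. The symbols $Q^*,V^*,\mu^*$ keep their true meanings.

Call a history *accurate* if $|z_x(Q^*)|\le S^{-1/2}$ for all $x\in D$. In case (ii), we also require
$$\|\hat P_x-P_x\|_1\le C\sqrt{S\log(2dt)/n_x}\le 1/(2H)\qquad(x\in D).$$
For large $C_1$, all histories up to step $t$ are accurate with probability at least $1-1/t$. This follows from the Gaussian tail bound and from Hoeffding's inequality, applied to $V^*$ and to each sign vector.

On an accurate history, $\mu^*$ is proper in the working problem, the working horizon is at most $L$, and $|g_x(Q^*)|\le2$ on $D$. These facts are immediate in case (i).

In case (ii), let $X\supseteq U$, and let $\mu$ be $X$-proper for the true kernel. Its expected hitting times $\tau_x\le H$ satisfy $\tau_x\ge\frac12+\hat P_x\tau_\mu$ off $X$, where $\tau_\mu(s)=\tau_{s,\mu(s)}$. Hence $\mu$ is $X$-proper for $\hat P$, with hitting times at most $2H$. Conversely, a policy that is $X$-proper for $\hat P$ is $X$-proper for $P$, since every observed transition has positive probability. Finally, $g_x(Q^*)=\bar r_x+(P_x-\hat P_x)V^*$.

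Set $\beta^2=C_0d\ell$ for a large universal constant $C_0$, so that $\beta\ge4$ and $\beta^2\ge S$. Define
$$G_b=\{\theta:\ \theta\ge-L,\ \|z(\theta)\|\le b,\ \|\theta\|\le b\sigma\}.$$

**Lemma 2.** *On an accurate history, $\pi(G_\beta)\ge1-1/(2t^2)$.*

*Proof.* On the box $Q^*+[0,\epsilon_-/(2\sqrt t)]^d$, we have $|z_x|\le2$ and $|\theta_x|\le\sigma$. By Lemma 1(d), the normalising constant is at least $L^{-S}e^{-3d}(\epsilon_-/(2\sqrt t))^d$. Outside $G_\beta$, the unnormalised density is at most $e^{-\beta^2/4}e^{-\|\theta\|^2/4\sigma^2}$. Its integral is therefore at most $e^{-\beta^2/4}(4\sigma)^d$. Take the ratio. ∎

### A.3 The posterior is optimistic with constant probability

Let $\mathcal K$ be a family of classes with disjoint sets of states, and put $X=U\cup\{x_K:K\in\mathcal K\}$. Let $\Theta_{\mathcal K}$ be the union of the cones of the policies whose classes are exactly $\mathcal K$. These sets cover $\mathbb R^d$ and overlap only in null sets.

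A vector lies in $\Theta_{\mathcal K}$ if and only if it has an $X$-proper greedy policy and every pair in the classes of $\mathcal K$ is greedy. For the reverse implication, alter that policy to follow each $K\in\mathcal K$ on the states of $K$. Any further class of the altered policy would be a class of the original policy disjoint from $X$, which is impossible.

By Lemma 1, $g^X$ maps $\Theta_{\mathcal K}$ bijectively onto a set $\Omega_{\mathcal K}$, with inverse $Q^X$. Its Jacobian is exactly $w_D$. In the coordinates $y=g^X(\theta)$, the posterior density is therefore
$$F(\theta)=Z^{-1}e^{-\|\theta\|^2/2\sigma^2-\|z(\theta)\|^2/2}\,\mathbb 1\{\theta\ge-L\},\tag{4}$$
with the same constant $Z$ for every $\mathcal K$.

Let $\alpha=Q^X(\mathbf 1_X)$, the maximal probability of reaching $X$. Put $Y=\{x:\alpha_x\ge1/2\}$. Note that $\alpha=1$ on $X$ and on the classes of $\mathcal K$.

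**Lemma 3.** *Let $y\in\Omega_{\mathcal K}$. Let $h\ge0$ vanish on $Y$, let $\kappa\ge2L\|h\|_\infty$, and put $y'=y+h+\kappa\mathbf 1_X$. Suppose that $\langle\nu_K,y'\rangle\le0$ for every class $K$ disjoint from $X$, which is automatic if $h=0$. Then $y'\in\Omega_{\mathcal K}$. The vectors $\theta=Q^X(y)$ and $\theta'=Q^X(y')$ satisfy*
$$\theta\le\theta'\le\theta+\kappa,\qquad \theta'=\theta+\kappa\ \text{ on the classes of }\mathcal K,\qquad g(\theta')=g(\theta)+h\ \text{ on }D.$$

*Proof.* Consider the rewards $h+\kappa\mathbf 1_X$ under an $X$-proper policy. From a pair in the support of $h$, their expected sum is at most $L\|h\|_\infty+\kappa/2\le\kappa$. A trajectory collects nothing before it reaches that support, and it collects at most $\kappa$ if it never does. Hence $Q^X(h+\kappa\mathbf 1_X)\le\kappa$, and Lemma 1(a) gives $\theta\le\theta'\le\theta+\kappa$.

Take a greedy policy for $\theta$ whose classes are $\mathcal K$. From any pair of $K\in\mathcal K$, it reaches $x_K$ almost surely. Thus $\theta'\ge\theta+\kappa$ on $K$, and the pairs of $K$ remain greedy. Lemma 1(c) now gives $\theta'\in\Theta_{\mathcal K}$ and $g^X(\theta')=y'$.

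This proves the last assertion off $X$. At $x_K$ it follows from (2), since $\langle\nu_K,g\rangle$ vanishes at both $\theta$ and $\theta'$, and $h=0$ on $K$. ∎

**Proposition 1.** *On an accurate history, for every state $s$, the set*
$$O=\{\theta\in G_{2\beta}:V_\theta(s)\ge V^*(s)\}$$
*has posterior probability at least $c$.*

*Proof.* We show that, for each $\mathcal K$,
$$\pi(G_\beta\cap\Theta_{\mathcal K})\le C\,\pi(O\cap\Theta_{\mathcal K})+\frac CS\sum_K\pi\big(O\cap\Theta_{\mathcal K\cup\{K\}}\big).\tag{5}$$
The sum is over the classes that share no state with $\mathcal K$. A family has at most $S$ members, so summing (5) over $\mathcal K$ gives $\pi(G_\beta)\le2C\pi(O)$. Lemma 2 then completes the proof.

Put $\kappa_0=8L\beta\epsilon$ and $\kappa_1=10L\beta^2\epsilon\sqrt S$. For large $C_1$, we have $\sigma\ge6\beta\sqrt d\,\kappa_1$. Consequently, if $\theta\in G_\beta$ and $\|\theta'-\theta\|_\infty\le3\kappa_1$, then
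$$\big|\|\theta'\|^2-\|\theta\|^2\big|\le2\sigma^2,\qquad\|\theta'\|\le2\beta\sigma.\tag{6}$$
Every vector constructed below dominates a vector of $G_\beta$, so the indicator in (4) equals one.

*Step 1: raise the coordinates in $X$.* Let
$$E=g^X(G_\beta\cap\Theta_{\mathcal K})+\kappa_0\mathbf 1_X.$$
By Lemma 3, $E\subseteq\Omega_{\mathcal K}$, and this translation does not change $z$. By (4) and (6), the posterior mass of $E$ is at least $e^{-1}\pi(G_\beta\cap\Theta_{\mathcal K})$.

On $G_\beta$, we have $|g_x|\le2+(\beta+1)\epsilon\le2\beta\epsilon$ for $x\in D$. Let $y\in E$ and $x\in Y$. A policy that attains $\alpha_x$ shows that
$$Q^X(y)_x\ge\kappa_0/2-L-2L\beta\epsilon\ge L\ge Q^*_x.\tag{7}$$

*Step 2: choose a direction.* Run $\mu^*$ from $s$, and stop at the goal or just before it uses a pair in $Y$. Let $q$ be the occupation vector, which has at most $S$ non-zero entries. If $q=0$, then (7) places all of $Q^X(E)$ in $O$, and (5) follows.

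Otherwise put $\omega=(\sum_xq_x^2\delta_x^2)^{1/2}$, and define the unit vector $f_x=q_x\delta_x/\omega$. Apply (1) to $\theta$ and to $Q^*$, and use accuracy. For any $\theta$ with $\theta\ge Q^*$ on $Y$, this gives
$$V_\theta(s)-V^*(s)\ge\omega\big(\langle f,z(\theta)\rangle-1\big).\tag{8}$$

Obtain $f'$ from $f$ by setting to zero the entries smaller than $1/(4\beta\sqrt S)$. Then $\|f-f'\|\le1/(4\beta)$. Define
$$u=f'/\|f'\|,\qquad h_x=\delta_xu_x,\qquad v=h+2L\epsilon\mathbf 1_X,\qquad \xi=\langle u,z\rangle.$$
The vector $h$ vanishes on $Y$, with $\|h\|_\infty\le\epsilon$ and $\|h\|_1\le\epsilon\sqrt S$. The function $\xi$ is affine in $y$ and increases at unit rate along $v$.

Move from a point of $E$ in the direction $v$. Lemma 3 applies as long as every class disjoint from $X$ has a non-positive average reward. During this motion, $z$ changes only along $u$. Hence $\langle f,z\rangle\ge\frac34\xi-\frac14$ when $\xi\ge0$. By (8), we have $V_\theta(s)\ge V^*(s)$ once $\xi\ge2$.

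In particular, the points of $E$ with $\xi\ge2$ correspond to vectors in $O$. It remains to bound the mass of $E^-=E\cap\{\xi<2\}$.

*Step 3: follow each line.* Write $dy=d\mathcal L\,d\xi$, where $\mathcal L$ ranges over the lines parallel to $v$. For a line that meets $E^-$, put
$$m(\mathcal L)=\int_{\mathcal L\cap E^-}F\,d\xi.$$
Let $b\le\infty$ be the supremum of $\xi$ over the points of $\mathcal L$ at which every class disjoint from $X$ has a non-positive average reward.

All points used below have $-\beta\le\xi\le3$. Since $\kappa_0+2L\epsilon(\beta+3)\le\kappa_1$, Lemma 3 places their value vectors within $\kappa_1$, in $\|\cdot\|_\infty$, of a single vector of $G_\beta$. By (6), $F$ agrees at these points, within a factor $e$, with $B\varphi(\xi)$ for some $B$ that depends only on the line. Therefore
$$m(\mathcal L)\le eB\,\Phi(b).\tag{9}$$

If $b\ge3$, the segment $2\le\xi\le3$ corresponds to vectors in $O\cap\Theta_{\mathcal K}$. Its mass on the line is at least $cB\ge c\,m(\mathcal L)$. Such lines are covered by the first term in (5).

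*Step 4: a blocked line produces a new class.* Suppose that $b<3$. Let $y^b$ be the point with $\xi=b$, and put $\theta^b=Q^X(y^b)$. Some class $K$ disjoint from $X$ has $\langle\nu_K,y^b\rangle=0$ and $\langle\nu_K,h\rangle>0$. Assign the line to the first such class in a fixed order. By (2), every pair of $K$ is greedy for $\theta^b$.

Lemma 1(c) gives $g(\alpha)=0$ on $K$. By (2), $K$ is also greedy for $\alpha$. Thus $V_\alpha$ is harmonic for the irreducible chain $K$, and $\alpha$ is constant on $K$. The class meets the support of $h$, so this constant is less than $1/2$. Since $V_\alpha=1$ at the states of $\mathcal K$, the class $K$ shares no state with them.

Put $\mathcal K'=\mathcal K\cup\{K\}$ and $X'=X\cup\{x_K\}$. Then $\theta^b\in\Theta_{\mathcal K'}$. For $\kappa\in[\kappa_1,2\kappa_1]$, define
$$y^\kappa=g^{X'}(\theta^b)+\kappa\mathbf 1_{X'},\qquad\theta^\kappa=Q^{X'}(y^\kappa).$$
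Lemma 3 gives $y^\kappa\in\Omega_{\mathcal K'}$ and $z(\theta^\kappa)=z(\theta^b)$. For $b\le3$, we have $\varphi(b)\ge c\Phi(b)$. Hence (6) and (9) yield
$$F(\theta^\kappa)\ge c\,m(\mathcal L).\tag{10}$$

We check that $\theta^\kappa\in O$. Choose $x\in K$ with $h_x>0$. Then $q_x\ge\omega/(4\beta\epsilon\sqrt S)$, and $\mu^*$ reaches $x$ before $Y$ with probability at least $q_x/L$. Also, $\theta^\kappa_x-Q^*_x\ge\kappa_1-2L$. Repeat the derivation of (8), now stopping at $Y\cup\{x\}$. The new occupation vector is at most $q$, and $\|z(\theta^\kappa)\|\le\beta+3$. Therefore
$$V_{\theta^\kappa}(s)-V^*(s)\ge-\omega(\beta+4)+\frac{\omega(\kappa_1-2L)}{4L\beta\epsilon\sqrt S}\ge0.$$
Together with (6), this gives $\theta^\kappa\in O$.

*Step 5: compare volumes.* Fix $K$. The points $y^b$ of the lines assigned to $K$ lie on the hyperplane $\langle\nu_K,y\rangle=0$. Parametrise this hyperplane by the vector $\bar y$ of all coordinates except $x_K$. Since $x_K$ maximises $\nu_K$,
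$$d\bar y=\frac{\nu_K(x_K)}{\langle\nu_K,h\rangle}\,d\mathcal L\ge\frac{d\mathcal L}{\epsilon\sqrt S}.$$

Let $\psi(\bar y)=Q^X(y)_{x_K}$ for $y$ on the hyperplane. With the coordinate $x_K$ listed last,
$$y^\kappa=\big(\bar y+\kappa\mathbf 1_X,\ \psi(\bar y)+\kappa\big).$$
For $a\ge0$, Lemma 1(a) gives
$$0\le\psi(\bar y+a\mathbf 1_X)-\psi(\bar y)\le a\,\alpha_{x_K}\le a/2.$$
So, with $\bar y+\kappa\mathbf 1_X$ held fixed, the last coordinate increases in $\kappa$ at rate at least $1/2$. The piecewise linear map $(\bar y,\kappa)\mapsto y^\kappa$ is therefore injective, with Jacobian at least $1/2$. By (10),
$$\pi(O\cap\Theta_{\mathcal K'})\ge\frac{c\,\kappa_1}{\epsilon\sqrt S}\int m(\mathcal L)\,d\mathcal L\ge cS\int m(\mathcal L)\,d\mathcal L,$$
where the integrals are over the lines assigned to $K$. This gives the second term in (5). ∎

### A.4 Proof of Theorem 1

Fix an accurate history at which a draw is made, with current state $s$. Consider running $\mu_\theta$ in the true problem until the next draw or step $t$. Let $q^\theta$ be its occupation vector, and let $a(\theta)$ be the probability that the run ends at a non-goal state.

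For every $\vartheta\in G_{2\beta}$, including $Q^*$, the residual at $x$ under the true kernel differs from $\bar r_x$ by at most
$$b_x=\begin{cases}3\beta\delta_x+3\beta\sigma\|\hat P_x-P_x\|_1,&x\in D,\\5\beta\sigma,&x\in U,\end{cases}$$
where $\hat P=P$ in case (i). Put
$$J(\theta)=\langle q^\theta,\bar r\rangle,\qquad W(\theta)=\langle q^\theta,b\rangle+2\beta\sigma a(\theta).$$
By (1),
$$\big|V_\vartheta(s)-J(\theta)-\langle q^\theta,\operatorname{gap}(\vartheta)\rangle\big|\le W(\theta).\tag{11}$$

Let $\theta\in G_\beta$ and $\theta'\in O$. Gaps are non-negative and vanish along the greedy policy, so (11) gives
$$V^*(s)\le V_{\theta'}(s)\le J(\theta')+W(\theta')\le V_\theta(s)+2W(\theta')\le J(\theta)+W(\theta)+2W(\theta').$$
Using (11) once more, with $\vartheta=Q^*$, the expected regret of the run satisfies
$$\langle q^\theta,\operatorname{gap}(Q^*)\rangle\le2W(\theta)+2W(\theta').$$
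Average $\theta'$ over $\pi(\cdot\mid O)$ and apply Proposition 1. Draws in $G_\beta$ then contribute at most $C\,\mathbb E_\pi W$ to the regret of this run.

Each step costs at most $2H$. By A.2, inaccurate histories and draws outside $G_\beta$ contribute at most $CH$ in total.

It remains to sum $W$ over the runs that start from accurate histories. If the $j$th use of $x$ occurs in a run that started with $x\in D$, then $j\le2n_x$. The sum of $n_x^{-1/2}$ over all such steps is therefore at most $C\sqrt{dt}$. At most $d(1+\log_2t)+1$ runs end at a non-goal state. Finally, let $n_0$ be the count required for membership of $D$. Each pair is used at most $2n_0$ times in runs that start with it in $U$.

In case (i), these estimates give
$$R_t\le C\beta\epsilon\sqrt{dt}+C\beta\sigma d\ell.$$
In case (ii), there is a further term $C\beta\sigma\sqrt{S\ell dt}+C\beta\sigma dn_0$. Substitute $\beta^2=C_0d\ell$ and use $\epsilon\le\sigma$. ∎

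### A.5 The posterior when every policy is $U$-proper

In the lower bounds, we only consider histories at which every policy is $U$-proper. By Lemma 1, $y=g^U(\theta)$ is then a bijection of $\mathbb R^d$. The posterior density of $y$ is proportional to
$$k(y)\prod_{x\in D}\mathcal N(y_x;\hat r_x,\delta_x^2),\qquad k(y)=\frac{p(\theta)}{\det(I-P^U_{\mu_\theta})}.\tag{12}$$
We call the integral of (12) over a set its *mass*, and we call the product the *Gaussian factor*.

For an $A$-regular prior, $p\le k\le AH^S(1+\|y_U\|_\infty)^{-d-1}$. Hence $\int k\,dy_U\le\Lambda:=A(2H)^d$. The total mass is therefore at most $\Lambda$. An event determined by $y_D$ has mass at most $\Lambda$ times its probability under the Gaussian factor.

### A.6 Proof of Theorem 2

By symmetry, assume that $\Gamma=k_0/k_1$. Note that $k_1\ge1/A$ and $\Gamma\le A^2T^N$. Put
$$I=\lfloor t/(20T)\rfloor,\qquad m=2\lceil C_0I/\Gamma\rceil,\qquad\Delta=\lambda/\sqrt m,$$
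where $C_0$ is a large universal constant. The hypotheses ensure that $\sqrt t\le m\le I/4$. Call a quantity *negligible* if it can be made smaller than $(AT\lambda)^{-C'd}$, for any prescribed $C'$, by increasing the constant in the hypothesis on $t$. Both $\Delta$ and $1/m$ are negligible.

Give the pair at $o_1$ mean $\Delta$ and noise level $1$. Give every other pair mean $0$ and noise level $t^{-3}$. Then $V^*=\Delta$ at the states $1,\dots,N$. Thus $R_t$ is $\Delta$ times the expected number of entries into $o_0$.

Let $n$ be the count at $o_1$, and let $u$ be the corresponding coordinate of $y$. By Kolmogorov's maximal inequality and Gaussian tails, the following both hold with probability at least $0.89$:

- the empirical mean at $o_1$ has modulus at most $10\Delta$ whenever $m/2\le n\le2m$;
- every other empirical mean has modulus at most $t^{-2}$ up to step $t$.

We consider only histories consistent with this event. Under the Gaussian factor, the other visited coordinates then have modulus at most $\zeta=2\lambda t^{-2}$, except with negligible probability.

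*All pairs are visited.* Suppose that an episode starts with $m/2\le n<m$ and $U\ne\emptyset$. Choose $x\in U$ at one of the states $1,\dots,N$ if possible. Otherwise, let $x$ be the pair at $o_0$.

Put $a=1/(4A)$. Consider the event that $y_x\in[a,2a]$ and all other coordinates have modulus at most $a/(8T^2)$. If those coordinates were zero, then $x$ in the first case, or $\mu_0$ in the second, would be greedy by a margin of at least $a/T$. By Lemma 1(a), they change each value by at most $a/(4T)$. So the same choice is greedy, and $\|\theta\|_\infty\le1/A$.

By A.5, this event has posterior probability at least $(AT)^{-Cd}$. Given the event, the episode visits $x$ with probability at least $1/(NT)$. The expected number of episodes of this kind is therefore at most $(AT)^{Cd}$. There must be at least $m/2$ of them if $n$ reaches $m$ while $U\ne\emptyset$. By Markov's inequality, this has probability at most $0.1$.

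*The optimal action is rarely drawn.* Now let $U=\emptyset$ and $m\le n<2m$. Under the Gaussian factor, $u$ has mean of modulus at most $10\Delta$, and standard deviation in $[\Delta/\sqrt2,\Delta]$. Outside an event of negligible mass,
$$4T^2\zeta<|u|\le1/(4AT),$$
and all other coordinates have modulus at most $\zeta$. In that case $\|\theta\|_\infty\le1/A$. The margin argument above shows that $\mu_\theta=\mu_0$ if $u<0$, and $\mu_\theta=\mu_1$ if $u>0$.

The Gaussian probability of $u<0$ is at least $c$. So the total mass is at least $ck_0$, while the mass of $\{\mu_\theta\ne\mu_0\}$ is at most $3k_1$. Hence
$$\pi(\mu_\theta\ne\mu_0)\le C/\Gamma.$$

*Conclusion.* At most $I+d(1+\log_2t)\le2I$ draws occur within both the first $I$ episodes and the first $t$ steps. Raising $n$ from $m$ to $2m$ requires $m$ draws with $\mu_\theta\ne\mu_0$. At the histories just considered, the expected number of such draws is at most $2CI/\Gamma\le m/10$. Also, the first $I$ episodes end within $t$ steps with probability at least $0.9$.

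Thus, with probability at least $1/2$, these episodes are completed and at most $2m\le I/2$ of them pass through $o_1$. Therefore $R_t\ge\Delta I/4\ge c\lambda\sqrt{\Gamma t/T}$. ∎

### A.7 Proof of Theorem 3

Put $\zeta=1/(100N^2)$. The states are $s^0,1,\dots,N,s^*$, and every episode starts at $s^0$.

| State | Action | Mean reward | Transition |
|---|---|---|---|
| $s^0$ | safe | $\zeta/4$ | goal |
| $s^0$ | go | $0$ | uniform on $1,\dots,N$ |
| $i$ | loop | $0$ | $i$ with probability $1/2$, otherwise goal |
| $i$ | try | $-\zeta/2$ | $s^*$ with probability $\zeta$, otherwise goal |
| $s^*$ | exit | $1$ | goal |

Then $V^*(s^0)=\zeta/2$, and each safe step costs $\zeta/4$. With probability tending to one as $N$ grows, every empirical mean stays within $\zeta/400$ of its true value at all times. We consider only histories consistent with this event.

*A posterior bound.* Suppose that both pairs at $s^0$ have been visited and $s^*$ has not. Let $B_i$ be the event that the greedy pair at $i$ has been visited. Let $B$ be the event that go is greedy and every $B_i$ holds. We claim that
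$$\pi(B)\le e^{-cN}.\tag{13}$$

Let $\mathbb Q$ make the coordinates of $y$ independent, with law $\mathcal N(0,\sigma^2)$ on $U$ and $\mathcal N(\hat r_x,\delta_x^2)$ on $D$. Put $\psi(v)=e^{-v^2/2\sigma^2}$. By (12), the posterior density relative to $\mathbb Q$ is proportional to
$$\psi(\theta_{\rm safe})\,\psi(\theta_{\rm go})\prod_{i=1}^NW_i,\qquad W_i=J_i\prod_{x\in D\text{ at }i}\psi(\theta_x).$$
Here $J_i=2$ if loop is visited and greedy at $i$, and $J_i=1$ otherwise.

Condition $\mathbb Q$ on every visited coordinate being within $\zeta/200$ of its true mean. This preserves independence and discards weight at most $2^Ne^{-cN^2}$. Let $u$ be the coordinate at $s^*$. Given $u$, the values at different states $i$ are independent. On $B$,
$$\zeta/4-\zeta/200\le\theta_{\rm safe}\le\theta_{\rm go}\le\zeta(u-1/2)_++3\zeta/200,$$
so $u\ge0.7$.

We next find $Z_i\in[c,2]$ such that
$$\mathbb E[W_i\mid u]\ge Z_i\quad(-\sigma\le u\le0),\qquad\mathbb E[W_i\mathbb 1_{B_i}\mid u]\le(1-c)Z_i\quad(u\ge0.7).$$

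- *Try is unvisited.* Neither expectation depends on $u$, so take $Z_i=\mathbb EW_i$. Consider the event that $\theta_{\rm try}\in[\sigma/2,\sigma]$, with $\theta_{\rm loop}<0$ if loop is unvisited. It has probability at least $c$. On it, $B_i$ fails and $W_i\ge e^{-1/2}$.
- *Only try is visited.* Take $Z_i=0.9$. For $-\sigma\le u\le0$, we have $|\theta_{\rm try}|\le2\zeta\sigma$, so $W_i\ge0.9$. For every $u$, the second expectation is at most $\sup_ve^{-v^2/2}\Phi(v)<0.8$.
- *Both pairs are visited.* Take $Z_i=1.9$. For $-\sigma\le u\le0$, loop is greedy and $W_i\ge1.9$. For $u\ge0.7$, try is greedy and $W_i\le1$.

The weight of $B$ is therefore at most $(1-c)^N\prod_iZ_i$.

For the normalising constant, fix $u\in[-\sigma,0]$ and tilt $\mathbb Q$ by $\prod_iW_i$. The density at each state changes by a factor of at most $2/Z_i$. Under the tilted law, $\mathbb E|V_\theta(i)|\le C\sigma$ for each $i$, and so $\mathbb E\psi(\theta_{\rm go})\ge c$. Also, $\psi(\theta_{\rm safe})\ge1/2$. The total weight is thus at least $c\prod_iZ_i$. Restoring the discarded weight proves (13) for large $N$.

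*Conclusion.* The first action is safe with probability $1/2$; condition on this. Count the go steps taken before $s^*$ is visited. After the first two, a go step triggers no redraw. If its draw lies outside $B$, the next step visits a new pair with probability at least $1/N$. There are only $2N$ such pairs. For $t\le e^{cN}$, the expected count is therefore at most $2+2N^2+1\le3N^2$.

Each of these episodes has expected length at most $4$, and it reaches $s^*$ with probability at most $\zeta$. With conditional probability at least $1/2$, the state $s^*$ is therefore not visited, and these episodes take at most $60N^2$ steps in total. If $t\ge120N^2$, at least $t/2$ steps are then safe. Hence $R_t\ge\zeta t/32$. ∎

### A.8 Proof of Theorem 4

Write $f_i$ for the right move at $i$ and $b_i$ for the left move. Put $\Delta=(AN)^{-C_0}t^{-1/N}$, where $C_0$ is a large universal constant. Give $f_N$ mean reward $-(N+2)\Delta$, and give every other pair mean reward $-\Delta$. Always moving left is optimal, and each use of $f_N$ costs $\Delta$.

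The hypothesis on $t$ gives $\Delta/\epsilon\ge t^2$. With probability at least $1/2$, the empirical means at all counts up to $t$ are within $\Delta/4$ of the truth. Fix reward sequences with this property. Outside an event of mass at most $\Lambda e^{-t}$, every visited coordinate of $y$ is then within $\Delta/2$ of its true mean. Call such a $y$ *typical*.

We only consider histories with $D\subseteq\{f_0,\dots,f_N,b_0\}$. At these histories every policy is $U$-proper. Put $a=1/(4A)$, so that $4N\Delta<a$.

*The first two episodes.* Both start at $0$ with probability $1/4$. We require the first to move right until the goal, and the second to use $b_0$.

At each draw in the first episode, consider typical vectors whose unvisited $f_i$ coordinates lie in $[a,2a]$ and whose $b_i$ coordinates lie in $[-2a,-a]$. Their greedy policy always moves right. At the draw in the second episode, change the interval for $b_0$ to $[a,2a]$. The greedy policy then moves left at $0$ and right elsewhere.

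Both policies are proper, and $\|\theta\|_\infty\le1/A$ on these sets. Each set has mass at least $a^d/(2A)$, and hence posterior probability at least $(AN)^{-CN}$. There are $N+2$ draws. The two episodes therefore proceed as required with probability at least $(AN)^{-CN^2}$.

*Later episodes.* Now $U=\{b_1,\dots,b_N\}$. Placing these coordinates in $[-2a,-a]$ gives a proper greedy policy, so the total mass is at least $a^d/(2A)$.

A proper policy that moves right at $0$ must move right everywhere. For typical $y$, this would give
$$\theta_{f_0}=\sum_iy_{f_i}<-3\Delta/2\le\theta_{b_0},$$
which contradicts greediness.

A proper policy that moves left at $N$ must move left everywhere. In that case $V_\theta(i)=y_{b_i}$ for all $i$, and
$$y_{b_i}\ge y_{f_i}+y_{b_{i+1}}\quad(i<N),\qquad y_{b_N}\ge y_{f_N}.$$
For typical $y$, these inequalities force $|y_{b_i}|\le4N\Delta$ for every $i$. This event has mass at most $A(8N\Delta)^N$, since the determinant in (12) equals one.

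The posterior probability of moving right at $0$ or left at $N$ is therefore at most
$$2Aa^{-d}\big(A(8N\Delta)^N+\Lambda e^{-t}\big)\le\frac1{2t}.$$
Whatever the remaining initial states are, with probability at least $1/2$ every later episode up to step $t$ exits immediately. On average, half of these episodes start at $N$. Hence
$$R_t\ge(AN)^{-CN^2}\,\Delta\,(t-N-2)/4,$$
which proves the theorem after increasing $C$. ∎
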